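# Sharp Bounds for Connected Graph Partitioning with Minimum Size Constraints using Large Bonds in 3-Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of partitioning a graph into $k$ connected parts with as few edges as possible inside the parts is studied for simple 3-connected graphs with $n$ nodes and unit edge costs. Let $\gamma=\log_3 2\approx 0.63$. It is proved that every such graph has a partition into two connected parts that cuts more than $n^{\gamma}$ edges. This settles the conjecture of Ding, Dziobiak, and Wu on the largest bond, improves their bound of order $\sqrt{\log n}$, and contains the theorem of Chen and Yu on long cycles in planar graphs as a special case.

The bound is then extended in three ways:

- For every $2\le k\le n$, some partition into $k$ connected parts cuts at least $0.32\,k^{1-\gamma}n^{\gamma}$ edges. This is best possible up to the constant.
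- If a partition into $k$ connected parts with at least $\alpha$ nodes each exists, then one exists that cuts at least $((n-k\alpha)/2)^{\gamma}$ edges.
- For $k=2$, more than $n^\gamma/3$ edges can be cut with parts whose sizes differ by at most one.

All these partitions are computed in polynomial time, where the second extension starts from a given feasible partition.

## 1 Introduction

Consider a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges, and two integers $k\ge2$ and $\alpha\ge 1$. A *connected $k$-partition* divides $V$ into $k$ nonempty parts, each inducing a connected subgraph. It is *feasible for* $\alpha$ if every part has at least $\alpha$ nodes. An edge is *cut* if its ends lie in different parts.

Cordero et al. [4] ask for a feasible partition that minimizes the cost of the uncut edges, and they solve this problem with flow formulations and column generation. Without size constraints, it is the connected max-$k$-cut problem of Hojny et al. [11]. A basic question behind these models is how many edges can still be cut once connectivity is imposed. An unrestricted partition can always cut a fraction $1-1/k$ of the edges. In contrast, every connected $k$-partition of a cycle cuts exactly $k$ edges. Hence 3-connectivity is the first connectivity assumption under which a bound growing with $n$ is possible.

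For $k=2$, the cut of a connected partition is called a *bond*. Duarte et al. [6] studied the computational hardness of finding a largest bond. On the structural side, the unavoidable minors of Oporowski, Oxley, and Thomas [15] show that the largest bond of a 3-connected graph grows with $n$. Ding, Dziobiak, and Wu [5] obtained the bound $\frac{2}{17}\sqrt{\log n}$, which appears to be the best published general bound. They conjectured a bound of $\Omega(n^{\gamma})$, where
$$\gamma=\log_3 2 .$$
Flynn [8] verified the conjecture for planar graphs and several special families.

The exponent comes from the planar case, where bonds are the cycles of the dual graph. Moon and Moser [14] constructed 3-connected planar graphs whose longest cycles have length $O(n^\gamma)$. Almost forty years later, Chen and Yu [2] proved the matching lower bound. Their argument depends on an embedding of the graph.

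Concerning size constraints, feasibility alone is $\mathcal{NP}$-hard in general [7]. By the theorem of Győri [9] and Lovász [13], every $\alpha\le n/k$ is feasible in a $k$-connected graph, and Hajiaghayi et al. [10] recently gave a polynomial algorithm for this case. For arbitrary graphs, the size of the smallest part was approximated by Chlebíková [3] for $k=2$ and by Casel et al. [1] for all $k$.

The main contribution of this work is a proof of the conjecture of Ding, Dziobiak, and Wu (Theorem 5). The same argument gives the correct order of magnitude for every number of parts (Theorems 7 and 12). It also yields bounds under minimum size constraints (Theorems 9 and 11).

Two ingredients are classical: Tutte's rerouting argument for non-separating paths [16], and the inequality $s^\gamma+t^\gamma\ge(s+2t)^\gamma$ for $s\ge t$, which also underlies [2]. The new ingredient is a greedy rule that needs no embedding. Two parts are grown, and each step secures the largest piece that a single node cuts off against one of them. The piece lost in a step is no larger than the piece secured in that step, and no larger than the piece secured in the preceding step. Pieces are measured by cycle rank, so the length of a contracted path causes no loss.

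Section 2 formulates the problem on two-terminal networks and describes the contraction step. Section 3 proves the lower bounds on the cut. Minimum size constraints are added in Section 4, extremal instances are given in Section 5, and Section 6 concludes.

## 2 Notation and Formulations

For a node set $Z$, let $N(Z)$ be the set of nodes outside $Z$ that have a neighbor in $Z$. A node set is *connected* if it is nonempty and induces a connected subgraph. The input graph $G$ is simple, but the auxiliary graphs below may have parallel edges. A contraction keeps parallel edges and deletes loops.

### 2.1 Formulation via Two-Terminal Networks

A *network* is a loopless multigraph $H$ with two distinct *terminals* $x,y$ that satisfies the three conditions below. Its other nodes are called *internal*.

- **(N1)** Every component of $H-\{x,y\}$ is adjacent to both terminals.
- **(N2)** Every nonempty set $Z$ of internal nodes that is adjacent to neither terminal satisfies $|N(Z)|\ge3$.
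- **(N3)** There are no parallel edges between internal nodes.

The *rank* of $H$ is
$$\rho(H)=|E(H)|-(|V(H)|-2).$$
A *split* of $H$ is a partition of its nodes into connected parts, with $x$ and $y$ in different parts. A part containing no terminal is an *extra part*.

A network is *prime* if it is a single edge $xy$, or if it has no edge $xy$ and its internal nodes form a connected set. A prime network has rank at least $1$. Indeed, if it has $i\ge1$ internal nodes, then it has at least $(i-1)+2$ edges.

Every network decomposes into prime networks, called its *factors*. Each edge $xy$ is a factor, and each component of $H-\{x,y\}$, together with its incident edges and the terminals, is a factor. The rank is additive over factors. Splits of the factors can be *glued* by uniting the parts containing $x$ and uniting the parts containing $y$. The numbers of cut edges and of extra parts are then also additive.

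Let $H$ be prime and let $u$ be an internal node. The *$x$-pocket at $u$*, denoted by $A_x(u)$, is the subgraph induced by $x$, $u$, and all components of $H-\{x,u\}$ that do not contain $y$. Its terminals are $x$ and $u$. The pocket $A_y(u)$ is defined symmetrically. Put
$$a_x=\max_u\rho(A_x(u)),\qquad a_y=\max_u\rho(A_y(u)),\qquad \mu(H)=\min\{a_x,a_y\}.$$
For a single edge, put $\mu(H)=1$. A network is *plain* if each of its factors $C$ has $\mu(C)=1$.

**Lemma 1.** *Every pocket of a prime network $H$ is a plain network, and $\mu(H)\ge1$.*

*Proof.* Let $Z$ be a component of $H-\{x,u\}$ not containing $y$, so that $N(Z)\subseteq\{x,u\}$. Condition (N2) gives $x\in N(Z)$, and (N1) gives $u\in N(Z)$. Hence $A_x(u)$ satisfies (N1). Conditions (N2) and (N3) are inherited from $H$.

A pocket at a neighbor of its terminal contains an edge, so it has positive rank. Therefore $\mu\ge1$ for every prime network.

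Now let $w$ be an internal node of a factor $C$ of $A_x(u)$. A component of $C-\{u,w\}$ not containing $x$ would violate (N2) in $H$, because $u$ and $w$ are internal in $H$. By (N3), the $u$-pocket of $C$ at $w$ therefore has at most one edge. Thus $\mu(C)=1$. ∎

### 2.2 Contraction of a Path

The next lemma joins the terminal $y$ to the node at which a largest $x$-pocket is attached. The only rank lost comes from a single $y$-pocket.

**Lemma 2.** *Let $H$ be a prime network with internal nodes. Name the terminals so that $a:=a_x\ge a_y$, and let $A=A_x(u)$ have rank $a$. In polynomial time one can find a connected set $D$, with $u,y\in D$ and $x\notin D$, that has the following properties.*

1. *$H[D]$ is the union of a path $W$ from $u$ to an internal node $z$, possibly $z=u$, and a plain network $Q$ with terminals $y,z$. They share only the node $z$. The internal nodes of $Q$ have no neighbors outside $D$. The rank $\ell=\rho(Q)$ satisfies $1\le\ell\le\mu(H)\le a$.*
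2. *Contracting $D$ into $y$ gives a network $H/D$. Its factors are the factors of $A$, with $u$ renamed $y$, and further factors $C_1,\dots,C_q$, where $q\ge 0$ and $\mu(C_j)\le a$ for all $j$.*
3. *The ranks satisfy*
$$\rho(H)=a+(\ell-1)+\sum_{j=1}^q\rho(C_j).\tag{1}$$

*Proof.* As $H$ is prime, there is a $u$–$y$ path $P$ avoiding $x$. Let $K$ be the node set of the component of $H-V(P)$ containing $x$, and let $D=V(H)\setminus K$.

Suppose that some $v\in D\setminus\{u,y\}$ has a neighbor in $K$ and does not separate $u$ from $y$ in $H[D]$. Replace $P$ by a $u$–$y$ path in $H[D]-v$, and recompute $K$ and $D$. The new path avoids the connected set $K\cup\{v\}$, so $K$ grows. After fewer than $|V(H)|$ replacements, no such $v$ remains.

*Property 1.* Let $u=z_0,z_1,\dots,z_p=y$ list, in their order on $P$, the ends of $P$ and all nodes that separate these ends in $H[D]$. No other node of $D$ has a neighbor in $K$.

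If $j\ge i+2$, then $z_i$ and $z_j$ are joined neither by an edge nor by a component of $H[D]-\{z_0,\dots,z_p\}$, since this would bypass $z_{i+1}$. Hence every such component $Z$ satisfies $N(Z)\subseteq\{z_{i-1},z_i\}$ for some $i$. Condition (N2) forces $y\in N(Z)$, and (N1) excludes $N(Z)=\{y\}$. Therefore $N(Z)=\{z,y\}$, where $z=z_{p-1}$.

It follows that $W=z_0z_1\cdots z_{p-1}$ is a subpath of $P$. It has no chords, and by (N3) it has no parallel edges. Let $Q$ be induced by $y$, $z$, and all the components $Z$. Then $H[D]=W\cup Q$, and $D$ is connected.

The graph $Q$ is a union of factors of $A_y(z)$, so it is plain and $\ell\le a_y=\mu(H)$. It contains the last edge of $P$, so $\ell\ge1$.

*Property 2.* Each component of $H[K]-x$ is adjacent to $x$, because $K$ is connected. It is also adjacent to $D$, because the internal nodes of $H$ form a connected set containing $u$. Thus $H/D$ satisfies (N1), and it inherits (N2) and (N3).

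The path $P$ cannot enter a component of $A-\{x,u\}$, since it could only leave through $x$ or $u$. These components are adjacent to $x$, so they lie in $K$. Hence the factors of $A$ are factors of $H/D$.

Let $C_j$ be any other factor. If it is an edge, then $\mu(C_j)=1\le a$. Otherwise, let $w$ be an internal node of $C_j$. A component of $C_j-\{x,w\}$ not containing $y$ has no neighbor in $D$, so it is also a component of $H-\{x,w\}$ not containing $y$. The $x$-pocket of $C_j$ at $w$ is therefore a union of factors of $A_x(w)$, and its rank is at most $a$. This gives $\mu(C_j)\le a$.

*Property 3.* The contraction removes $(p-1)+|E(Q)|$ edges and $p+(|V(Q)|-2)$ internal nodes. Hence $\rho(H)-\rho(H/D)=\ell-1$, and (1) follows by additivity. ∎

## 3 Lower Bounds on the Cut

Fix an integer $L\ge1$. Algorithm 1 gives up the network $Q$ of Lemma 2 if its rank is at most $L$. Otherwise it recovers $Q$ at the price of one extra part.

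> **Algorithm 1** Splitting a prime network
>
> **Input:** A prime network $H$ and a threshold $L$.
>
> 1. If $H$ is a single edge, return $\{x\},\{y\}$.
> 2. Compute $D$, $W$, and $Q$ as in Lemma 2.
> 3. Split the factors of $H/D$ recursively and glue the results. Let $Y$ be the part containing the contracted node.
> 4. If $\rho(Q)\le L$, replace the contracted node by $D$ and return the resulting split.
> 5. Otherwise, replace $Y$ by two parts, initially $\{y\}$ and $V(W)$. Add each component of $H[Y\setminus\{y\}]$ to one of these two initial sets to which it is adjacent.
> 6. Split the factors of $Q$ recursively and glue the results. Unite the parts of $Q$ containing $y$ and $z$ with the parts containing $y$ and $W$, respectively. Return the resulting split.

Step 5 is possible because the internal nodes of $Q$ have no neighbors outside $D$. In both cases the output is a split of $H$, and every edge cut in a recursive call remains cut.

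The recursive calls are made on edge-disjoint networks. Each has fewer edges than $H$, since both $A$ and $Q$ contain an edge. Hence there are $O(|E(H)|)$ calls in total, and the running time is polynomial.

For the analysis, put $\tau=2L-1$ and define, for $t\ge0$,
$$f(t)=\begin{cases}t^\gamma & \text{if } t\le3\tau,\\ (3\tau)^\gamma+\gamma(3\tau)^{\gamma-1}(t-3\tau)&\text{if } t>3\tau,\end{cases}\qquad h(t)=\max\Big\{0,\frac tL-1\Big\}.$$
The function $f$ is increasing and concave. The function $h$ is nondecreasing and satisfies
$$h(s)+h(t)\le h(s+t),\qquad\text{and}\qquad h(s)+h(t)+1=h(s+t)\ \text{ if } s,t\ge L.\tag{2}$$

**Lemma 3.** *If $0\le c\le\min\{s,t,\tau\}$, then $f(s)+f(t)\ge f(s+t+c)$.*

*Proof.* By concavity, $f(s)+f(t)-f(s+t+c)$ is nondecreasing in $s$ and in $t$. It is therefore at least $2f(c)-f(3c)=(2-3^\gamma)c^\gamma=0$. ∎

For a prime network $H$, define
$$\psi(H)=2\rho(H)-\min\{\rho(H),\;2\mu(H)-1,\;\tau\}.$$
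Observe that $\rho(H)\le\psi(H)\le2\rho(H)-1$, with equality on the right if $\mu(H)=1$.

**Theorem 4.** *For every prime network $H$, Algorithm 1 returns a split with at least $f(\psi(H))$ cut edges and at most $h(\rho(H)-1)$ extra parts.*

*Proof.* The proof is by induction on the number of edges. For a single edge, $\psi(H)=1$ and the claim holds. Otherwise, use the notation of Lemma 2 and write $\rho=\rho(H)$.

First let $M$ be either of the plain networks $A$ and $Q$. By induction, each factor $C$ of $M$ receives at least $f(2\rho(C)-1)$ cut edges. Apply Lemma 3 repeatedly with $c=1$, and use (2). The glued split of $M$ then has
$$\text{at least } f(2\rho(M)-1)\text{ cut edges and at most } h(\rho(M)-1)\text{ extra parts.}\tag{3}$$

Next consider the split of $H/D$ obtained in Step 3. Define
$$s_0=2a-1,\qquad s_j=s_{j-1}+2\rho(C_j),\qquad c_j=2\rho(C_j)-\psi(C_j).$$
Since $\rho(C_j)\le\psi(C_j)$ and $\mu(C_j)\le a$,
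$$c_j=\min\{\rho(C_j),\,2\mu(C_j)-1,\,\tau\}\le\min\{\psi(C_j),\,s_{j-1},\,\tau\}.$$
Lemma 3 thus gives $f(s_{j-1})+f(\psi(C_j))\ge f(s_j)$. By (3), the induction hypothesis, and (1), the number of edges cut in Step 3 is at least
$$f(s_0)+\sum_{j=1}^q f(\psi(C_j))\ge f(s_q)=f\big(2\rho-(2\ell-1)\big).\tag{4}$$
The number of extra parts at this point is at most $h(a-1)+\sum_j h(\rho(C_j)-1)$.

*Case $\ell\le L$.* Here $2\ell-1\le\tau$. Also $2\ell-1\le2\mu(H)-1$, and $2\ell-1\le a+\ell-1\le\rho$ by (1). Hence $2\rho-(2\ell-1)\ge\psi(H)$, and (4) gives the required number of cut edges. By (1) and (2), there are at most $h(\rho-1)$ extra parts.

*Case $\ell>L$.* By (3), Step 6 cuts at least $f(2\ell-1)$ further edges. By (4) and Lemma 3 with $c=0$, the total is at least $f(2\rho)\ge f(\psi(H))$. Moreover, $a-1\ge\ell-1\ge L$. By (2) and (1), the number of extra parts is at most
$$h(a-1)+h(\ell-1)+1+\sum_{j}h(\rho(C_j)-1)\le h\Big(a+\ell-2+\sum_j\rho(C_j)\Big)=h(\rho-1).\qquad∎$$

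For $L=\rho(H)$, one has $h(\rho(H)-1)=0$ and $\psi(H)\le\tau$. Consequently,
$$\text{every prime network has a split into two parts with at least } \psi(H)^\gamma\ge\rho(H)^\gamma \text{ cut edges.}\tag{5}$$
The main result follows.

**Theorem 5.** *Let $G$ be a simple 3-connected graph with $n$ nodes and $m$ edges. Every edge of $G$ belongs to a bond with at least*
$$1+(2m-2n+1)^{\gamma}\ \ge\ 1+(n+1)^{\gamma}$$
*edges, and such a bond can be found in polynomial time.*

*Proof.* Delete the given edge $xy$, and take $x$ and $y$ as terminals of the resulting graph $H$. By 3-connectivity, $H$ is a prime network, and $H-\{x,u\}$ is connected for every internal node $u$. Every $x$-pocket thus has at most one edge, so $\mu(H)=1$.

Since $\rho(H)=m-n+1$, it follows that $\psi(H)=2m-2n+1$. Apply (5) and restore the edge $xy$. The second inequality follows from $2m\ge3n$. ∎

Planar duality recovers the planar theorem of Chen and Yu [2].

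**Corollary 6.** *Every edge of a simple 3-connected planar graph with $n$ nodes lies on a cycle of length at least $1+(2n-3)^\gamma$.*

*Proof.* The dual graph is simple and 3-connected, with $m$ edges and $m-n+2$ nodes. Its bonds are the cycles of the original graph, so Theorem 5 applies. ∎

Smaller values of $L$ give the bound for more parts.

**Theorem 7.** *Let $G$ be a simple 3-connected graph and let $2\le k\le n$. A connected $k$-partition with at least*
$$0.32\,k^{1-\gamma}(2m-2n+2)^\gamma\ \ge\ 0.32\,k^{1-\gamma}n^\gamma$$
*cut edges can be found in polynomial time.*

*Proof.* Take $H$ as in Theorem 5, with $\rho=m-n+1$, and choose $L=\lceil\rho/k\rceil$. Then $h(\rho-1)<k-1$, so Theorem 4 gives at most $k$ parts. While there are fewer than $k$ parts, take a part with at least two nodes and split off a leaf of one of its spanning trees. No cut edge is lost.

The slope of $f$ is everywhere at least $\lambda=\gamma(3\tau)^{\gamma-1}$, and $\lambda\le1$. Including $xy$, the number of cut edges is therefore at least $1+f(2\rho-1)\ge2\rho\lambda$.

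As $k\le n\le2\rho$, it holds that $\tau\le2\rho/k+1\le4\rho/k$. Hence
$$2\rho\lambda\ge\gamma\,6^{\gamma-1}k^{1-\gamma}(2\rho)^\gamma,$$
and $\gamma\,6^{\gamma-1}>0.32$. ∎

## 4 Minimum Size Constraints

The following standard observation allows a connected set to be shrunk one node at a time.

**Lemma 8.** *Let $G$ be 2-connected, and let $X\subsetneq Y\subsetneq V$ be such that $X$, $Y$, and $V\setminus X$ are connected. Then there is a node $v\in Y\setminus X$ such that $v$ has a neighbor outside $Y$ and $Y\setminus\{v\}$ is connected.*

*Proof.* Contract $X$ to a node $z$ in $G[Y]$. Choose an end block $S$ of the resulting graph and a node $t\in S$ such that $S\setminus\{t\}$ contains neither $z$ nor an articulation node. If there is only one block, take $t=z$.

Some $v\in S\setminus\{t\}$ has a neighbor outside $Y$. Otherwise $G-t$ would be disconnected if $t\ne z$, and $G-X$ would be disconnected if $t=z$. This node $v$ has the required properties. ∎

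For general $k$, each part reserves $\alpha$ nodes, and the remaining nodes are redistributed by Algorithm 1.

**Theorem 9.** *Let $G$ be a simple 3-connected graph. From any connected $k$-partition that is feasible for $\alpha$, one can compute in polynomial time another such partition with at least*
$$\Big(\frac{n-k\alpha}{2}\Big)^{\gamma}$$
*cut edges.*

*Proof.* Maintain disjoint connected *cores* $B_1,\dots,B_k$, initially the given parts. Let $U$ be the set of nodes outside the cores. The invariant is that every component of $G[U]$ is adjacent to at least two cores.

While some $|B_i|>\alpha$, apply Lemma 8 with $Y=B_i$ and with $X$ a single node of $B_i$. Move the resulting node $v$ to $U$. The new component containing $v$ is adjacent to $B_i\setminus\{v\}$. It is also adjacent to another core, either directly at $v$ or through an old component adjacent to $v$. The other components keep their neighbors, so the invariant is preserved. At the end, $|U|=n-k\alpha$.

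For each component $C$ of $G[U]$, choose an adjacent core $B_i$. Form a multigraph $H_C$ with internal node set $C$ and all edges incident with $C$. Its terminal $y$ represents $B_i$, and its terminal $x$ represents the union of all other cores. The invariant gives (N1), and the 3-connectivity and simplicity of $G$ give (N2) and (N3). Thus $H_C$ is a prime network. Since all degrees in $G$ are at least $3$,
$$\rho(H_C)\ge\tfrac32|C|-|C|=\tfrac12|C|.$$

Take the split of $H_C$ given by (5). Add the internal nodes on the side of $y$ to $B_i$. Each component of the internal nodes on the side of $x$ is adjacent to a core other than $B_i$, and it is added to such a core.

All resulting parts are connected and have at least $\alpha$ nodes. Every edge cut in some $H_C$ is cut in $G$, and these networks are edge-disjoint. The number of cut edges is therefore at least
$$\sum_C\Big(\frac{|C|}{2}\Big)^\gamma\ge\Big(\frac{|U|}{2}\Big)^\gamma.\qquad∎$$

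The initial partition is unnecessary if the size bound is relaxed. Casel et al. [1] give a polynomial algorithm that finds a connected $k$-partition whose smallest part has at least one third of the largest possible size.

**Corollary 10.** *Let $G$ be a simple 3-connected graph that has a connected $k$-partition feasible for some $\alpha\ge2$. In polynomial time one can find a connected $k$-partition that is feasible for $\lceil\alpha/3\rceil$ and cuts at least $(n/4)^\gamma$ edges.*

*Proof.* Apply Theorem 9 to the partition given by [1], and note that $k\lceil\alpha/3\rceil\le k\alpha/2\le n/2$. ∎

For two parts, the term $n-k\alpha$ can be replaced by $n$ at the price of a constant factor. The proof uses $st$-numberings, as do the balancing arguments in [1]. By [12], for any two distinct nodes $s,t$ of a 2-connected graph, one can find in polynomial time an ordering of the nodes from $s$ to $t$ in which every other node has an earlier and a later neighbor.

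**Theorem 11.** *From any bond with $b$ edges in a 2-connected graph, one can compute in polynomial time a connected 2-partition with sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ that cuts at least $b/3$ edges. In particular, every simple 3-connected graph has a connected 2-partition that is feasible for all $\alpha\le n/2$ and cuts more than $n^\gamma/3$ edges.*

*Proof.* Call a set a *shore* if both it and its complement are connected. Let $R$ and $B$ be the shores of the given bond, with $|B|\ge|R|$.

It suffices to cover $B$ by at most three shores contained in $B$, each of size at most $\lfloor|B|/2\rfloor+1\le\lceil n/2\rceil$. One of them, say $X$, sends at least $b/3$ edges to $R$. Repeated use of Lemma 8 then gives a shore $B'$ with $X\subseteq B'\subseteq B$ and $|B'|=\lceil n/2\rceil$. All edges from $X$ to $R$ remain cut.

*Case 1: for some $v\in B$, every component of $G[B]-v$ has at most $|B|/2$ nodes.* Each of these components is adjacent to $R$, by 2-connectivity. Start with one group per component, and merge the two smallest groups while at least four remain. This leaves at most three groups, each with at most $|B|/2$ nodes. Adding $v$ to each group gives the required shores.

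*Case 2: for every $v\in B$, the graph $G[B]-v$ has a component with more than $|B|/2$ nodes.* In the tree of blocks and articulation nodes of $G[B]$, direct one edge out of each articulation node $v$, towards its large component. Direct the other edges at $v$ into $v$. This tree has a sink, which must be a block $S$.

For $v\in S$, let $B_v$ be the node set of the component containing $v$ after the edges of $S$ are deleted from $G[B]$. These sets partition $B$, and each has at most $|B|/2$ nodes. At least two of them, say $B_s$ and $B_t$, are adjacent to $R$. Indeed, if only $B_v$ were adjacent to $R$, then $v$ would separate $S\setminus\{v\}$ from $R$.

Take an $st$-numbering $v_1,\dots,v_q$ of $S$, which is trivial if $S$ is an edge. Let $j$ be the least index with $\sum_{i\le j}|B_{v_i}|>|B|/2$. The three sets
$$\bigcup_{i<j}B_{v_i},\qquad B_{v_j},\qquad\bigcup_{i>j}B_{v_i}$$
have at most $|B|/2$ nodes each. Each nonempty one is connected, and its complement in $B$ is connected and contains $B_s$ or $B_t$. Hence the nonempty sets among them are the required shores.

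The last assertion follows from Theorem 5. ∎

## 5 Extremal Instances

The duals of the triangulations used by Moon and Moser [14] show that the exponent $\gamma$ cannot be increased. The counting argument below extends theirs from one cycle to any number of parts.

Let $T_0=K_4$. Obtain $T_i$ by inserting a node into every face of $T_{i-1}$ and joining it to the three corners of that face. Then $T_i$ has $4\cdot3^i$ faces and $2\cdot3^i+2$ nodes. The dual $G_d$ of $T_d$ is a simple, cubic, 3-connected graph with $n=4\cdot3^d$ nodes.

**Theorem 12.** *For $2\le k\le n$, every connected $k$-partition of $G_d$ cuts at most $4k^{1-\gamma}n^\gamma$ edges. Every bond of $G_d$ has fewer than $1.67\,n^\gamma$ edges.*

*Proof.* Let $J$ be the subgraph of $T_d$ formed by the edges dual to the cut. It has exactly $k$ faces. Its minimum degree is at least $2$, since a facial cycle of $G_d$ cannot contain exactly one cut edge.

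By Euler's formula, a spanning forest of $J$ with one tree per component omits $k-1$ edges. Every leaf of this forest is an end of an omitted edge. Hence $V(J)$ can be covered by at most $p=2(k-1)$ disjoint paths, and $|E(J)|\le|V(J)|+p$.

The nodes added in $T_i$ are pairwise non-adjacent, and the neighbors of each are pairwise adjacent in $T_{i-1}$. Omitting them from a path of $T_i$ with $q$ older nodes removes at most $q+1$ nodes and leaves a path of $T_{i-1}$, possibly empty. The numbers $n_i=|V(J)\cap V(T_i)|$ therefore satisfy
$$n_i+p\le2(n_{i-1}+p).$$

Let $j\le d$ be the largest index with $3^j\le k$. Then $2^{d-j}\le(n/k)^\gamma$, and
$$|E(J)|\le n_d+p\le2^{d-j}(2\cdot3^j+2+p)\le4k\,(n/k)^\gamma.$$

For a bond, $J$ is a cycle. At least half of the nodes of a cycle of $T_i$ belong to $T_{i-1}$, and they form a cycle there if there are at least three of them. By induction, $|E(J)|\le4\cdot2^d=4^{1-\gamma}n^\gamma<1.67\,n^\gamma$. ∎

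## 6 Conclusions

Over simple 3-connected graphs with $n$ nodes, the number of edges that a connected $k$-partition can always cut is at least $0.32\,k^{1-\gamma}n^\gamma$, where $\gamma=\log_32$. This order is attained by an infinite family of graphs for every $k$. The case $k=2$ proves the conjecture of Ding, Dziobiak, and Wu, with a constant within a factor $1.67$ of the best possible one.

For the problem of [4] with unit costs on these graphs, the order $n^\gamma$ persists under minimum size constraints in two situations: for $k=2$ with every $\alpha\le n/2$, and for every feasible instance with $\alpha\le(1-\varepsilon)n/k$, where $k$ and $\varepsilon>0$ are fixed. Theorem 9 gives no information when $k\ge3$ and $\alpha=n/k$. Whether feasible equipartition instances with three or more parts also admit a cut of order $n^\gamma$ is left open.
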